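# Certified Graph Unlearning for Arbitrarily Many Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on a graph may be asked to forget node features, edges or nodes many times. Chien, Pan and Milenkovic serve each request with one Newton step. For $T$ edge removals they bound the gradient residual by $O(TK^2/(\lambda^4m))$, where $K$ is the propagation depth, $\lambda$ the regularization parameter and $m$ the number of training nodes. We show that the residual of the same mechanism saturates. For logistic loss and $m\gtrsim K^2/\lambda^3$, it is $O(K^2\min\{T,m\}/(\lambda^2m))$ on every graph and for every order of removal, even if all edges are removed. Similar bounds hold for node feature and node removal, where the dependence on the degree drops from quadratic to linear over long sequences. Saturation also holds for every loss admitted by the original analysis. For logistic loss we give lower bounds that match in all parameters for single requests, and for all sequence lengths at any fixed depth. Finally, we prove an $(\epsilon,\delta)$ certificate that accounts for the dependence of the residual on the training noise.

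## 1 Introduction

Data protection laws let users withdraw their data from trained models. Retraining after every withdrawal is expensive, so *certified removal* [1] makes a cheap update and hides the remaining error with noise added during training. The noise must be proportional to a bound on the *gradient residual*, the gradient of the new objective at the updated model.

On a graph, one removal changes many node embeddings. Chien, Pan and Milenkovic [2, 3] bounded the residual for simple graph convolutions (SGC) and generalized PageRank (GPR) models. Their bounds scale as $\lambda^{-4}$ and grow linearly with the number of requests. The latter is particularly restrictive on graphs, which can have far more edges than labeled nodes.

We improve these bounds without changing the mechanism. First, we prove that the squared movements of the training embeddings, summed over any sequence of edge removals, total $O(K^2m)$. This removes the dependence on the number of requests. Second, for logistic loss we replace $\lambda^{-4}$ by $\lambda^{-2}$, already for one request. Third, we prove lower bounds. Fourth, we show that one noise level, independent of the graph, certifies every sequence of edge removals.

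The table gives the orders of the residual for logistic loss and large $m$. Here $d$ bounds the degree of a removed node, and at least half of the labels remain.

| $T$ requests | Bound of [2] | New upper bound | New lower bound |
|---|---|---|---|
| Node feature | $\dfrac{d^2T}{\lambda^4m}$ | $\dfrac{d^2\min\{T,m/d\}}{\lambda^2m}$ | $\dfrac{d^2\min\{T,m/d\}}{\lambda^2m}$ |
| Edge | $\dfrac{K^2T}{\lambda^4m}$ | $\dfrac{K^2\min\{T,m\}}{\lambda^2m}$ | $\dfrac{K^2\min\{T,m/K\}}{\lambda^2m}$ |
| Node | $\dfrac{K^2d^2T}{\lambda^4m}$ | $\dfrac{K^2d^2\min\{T,m/d\}}{\lambda^2m}$ | $\dfrac{K^2d^2\min\{T,m/(Kd)\}}{\lambda^2m}$ |

The proofs are in the Appendix.

## 2 Related Works

**Certified graph unlearning.** The closest work is [2], later published as [3]. Wu et al. [4] treat batches of edges, and Dong et al. [5] bound parameter distances for more general requests. Yi and Wei [6] allow approximate propagation with symmetric normalization. Their worst-case bounds concern a different propagation model, grow polynomially with the feature dimension and decay as $m^{-1/2}$ per request. We know of no earlier residual bound for the mechanism of [2] that is uniform in the number of requests, and of no matching lower bound.

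**Newton updates without graphs.** The update originates with Guo et al. [1]. Our treatment of logistic loss uses Bach's self-concordance inequality [7], which also underlies recent work on data attribution [8] and on multi-step unlearning [9]. The estimate $\|\mathbf w\|=O(\lambda^{-1/2})$ is standard; see [10]. Shang et al. [11] study sequential Newton unlearning for Gaussian designs, using output noise and steps that correct earlier errors.

**Tools from other areas.** Our potential argument is inspired by the analysis of electrical flows by Christiano et al. [12], in which deleting a heavily used edge raises a bounded energy. Jacobian terms are standard in objective perturbation [13], and the Gaussian change of variables that we use is the finite-dimensional form of Ramer's formula [14].

## 3 Preliminaries

**Notation.** The graph is undirected, with adjacency matrix $\mathbf A$. Put $\tilde{\mathbf A}=\mathbf A+\mathbf I$, let $\tilde{\mathbf D}$ be its degree matrix, with entries $d_i$, and let $\mathbf P=\tilde{\mathbf D}^{-1}\tilde{\mathbf A}$. The features are $\mathbf X\in\mathbb R^{n\times F}$. The initial training set $T_r$ has $m$ nodes, with labels $y_i\in\{\pm1\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(x)=1/(1+e^{-x})$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

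**Certified removal.** Random vectors $\mathbf v,\mathbf v'$ are *$(\epsilon,\delta)$-close* if, for every measurable $\mathcal T$,
$$\mathbb P(\mathbf v\in\mathcal T)\le e^\epsilon\,\mathbb P(\mathbf v'\in\mathcal T)+\delta,\qquad \mathbb P(\mathbf v'\in\mathcal T)\le e^\epsilon\,\mathbb P(\mathbf v\in\mathcal T)+\delta .$$
Removal is $(\epsilon,\delta)$-certified if the updated model and the retrained model are $(\epsilon,\delta)$-close.

## 4 Sequential Certified Graph Unlearning

We use the three requests of [2]. A *node feature* request zeroes the feature of a node and drops its label, if any; it occurs at most once per node. An *edge* request deletes an edge. A *node* request deletes all edges at a node and drops its label. This is equivalent to deleting the node, since an isolated unlabeled node does not affect training.

### 4.1 Unlearning SGC and GPR models

Fix $K\ge1$ and weights with $\sum_{k=0}^K|\theta_k|\le1$. The embedding matrix is
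$$\mathbf Z=\sum_{k=0}^K\theta_k\mathbf P^k\mathbf X\qquad\text{or}\qquad \mathbf Z=[\theta_0\mathbf X,\theta_1\mathbf P\mathbf X,\dots,\theta_K\mathbf P^K\mathbf X].$$
This covers SGC, where $\mathbf Z=\mathbf P^K\mathbf X$, and the GPR model of [2]. With $\mathbf z_i^T$ the rows of $\mathbf Z$, a dataset $\mathcal D$ has the objectives
$$L(\mathbf w,\mathcal D)=\sum_{i\text{ labeled}}\Big(\ell(\mathbf z_i^T\mathbf w,y_i)+\frac\lambda2\|\mathbf w\|^2\Big),\qquad L_{\mathbf b}(\mathbf w,\mathcal D)=L(\mathbf w,\mathcal D)+\mathbf b^T\mathbf w .$$

A sequence of requests produces datasets $\mathcal D_0,\dots,\mathcal D_T$. The mechanism of [2] starts from $\mathbf w_0=\arg\min L_{\mathbf b}(\cdot,\mathcal D_0)$ and sets $\mathbf w_t=\mathbf w_{t-1}+\mathbf H_t^{-1}\Delta_t$, where
$$\mathbf H_t=\nabla^2L(\mathbf w_{t-1},\mathcal D_t),\qquad \Delta_t=\nabla L(\mathbf w_{t-1},\mathcal D_{t-1})-\nabla L(\mathbf w_{t-1},\mathcal D_t).$$
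The update does not use $\mathbf b$ and does not correct earlier errors. Its residual is $\mathbf R_t=\nabla L_{\mathbf b}(\mathbf w_t,\mathcal D_t)$. We keep the assumptions of [2].

**Assumption 4.1.** The loss is convex, $|\ell'|\le c_1$, $\ell'$ is $\gamma_1$-Lipschitz and $\ell''$ is $\gamma_2$-Lipschitz. The gradients satisfy $\|\ell'(\mathbf z_i^T\mathbf w,y_i)\mathbf z_i\|\le c$. The rows of $\mathbf X$ have norm at most $1$.

Since $\mathbf P$ is stochastic, $\|\mathbf z_i\|\le1$. For logistic loss, $\ell'(x,y)=\sigma(x)-\mathbb 1\{y=1\}$, and we take $c=c_1=1$ and $\gamma_1=1/4$.

### 4.2 Total movement of the embeddings

Let $s_t$ be the sum, over the labeled nodes of $\mathcal D_t$, of the distances by which request $t$ moves their embeddings. Define the *size* $q_t$ of a request as $d_u$ for the feature of $u$, as $2$ for an edge, and as $2(d_u-1)$ for the node $u$. Degrees are taken just before the request. Put
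$$\bar m=\sum_{i\in T_r}\frac1{d_i(\mathcal D_T)}\le m .$$

**Theorem 4.2.** *Under Assumption 4.1, the following hold for every graph and every sequence of requests.*

*(a) A node feature request has $s_t\le q_t$. An edge or node request has $s_t\le Kq_t$.*

*(b) Let $K_*=K$ if there are no node feature requests, and $K_*=2K+2$ otherwise. Then*
$$\sum_{t:\,q_t>0}\frac{s_t^2}{q_t}\le4e^2K_*^2\,\bar m .$$

*(c) If all requests are node feature requests, then $\sum_ts_t\le m$.*

Part (a) is essentially in [2]. Part (b) is the main new ingredient. Deleting an edge matters only if random walks from training nodes use it, and in a fixed graph few edges are heavily used. However, each deletion redirects the walks, so an adversary might keep creating heavily used edges. To rule this out, we dominate the walk probabilities by the solution of a regularized Laplacian system. The energy of this solution is at most $K_*\bar m$, and request $t$ raises it by at least $s_t^2/(4e^2K_*q_t)$.

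### 4.3 Gradient residual bounds

Let $S\ge\sum_ts_t^2$, and let $N<m$ bound the number of dropped labels. Define
$$\Lambda=\lambda(m-N),\qquad V(W)=\Big((c_1+\gamma_1W)\sqrt S+(c+\lambda W)\sqrt N\Big)^2 .$$

**Theorem 4.3.** *Suppose that Assumption 4.1 holds.*

*(a) Put $\mathcal E=\gamma_2V(W)/(2\lambda\Lambda)$. If $W\ge c/\lambda+(\|\mathbf b\|+\mathcal E)/\Lambda$, then $\|\mathbf R_t\|\le\mathcal E$ for all $t\le T$. For $T=1$, the condition $W\ge c/\lambda+\|\mathbf b\|/\Lambda$ suffices.*

*(b) For logistic loss and $\lambda\le1$, put $V=V(\lambda^{-1/2})$. If $V\le\Lambda^2$ and $\|\mathbf b\|\le\Lambda/(6\sqrt\lambda)$, then for all $t\le T$,*
$$\|\mathbf R_t\|\le\frac V{5\Lambda}\le\frac{\big(\frac54\sqrt S+2\sqrt{\lambda N}\big)^2}{5\lambda^2(m-N)} .$$

Take $T=1$, $\mathbf b=\mathbf 0$ and $W=c/\lambda$ in (a). By Theorem 4.2(a), the result is at most half of each of the bounds in Theorems 4.3–4.6 of [2]. Those theorems use $\|\mathbf w\|\le c/\lambda$, which can fail once noise or earlier residuals are present. Our conditions on $W$ and $\mathbf b$ account for this.

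The condition $V\le\Lambda^2$ loses little. Suppose it fails for the exact values of $S$ and $N$, with $N\le m/2$. Then the summed bounds of [2] are $\gtrsim V/(\lambda^3m)\gtrsim m/\lambda$, whereas the untrained model already has $\|\nabla L(\mathbf 0,\mathcal D_T)\|\le m/2$.

For edge requests we may take $N=0$ and $S=8e^2K^2\bar m$. With $W=2c/\lambda$ in (a), this gives the following.

**Corollary 4.4.** *After any number of edge requests, in any order and on any graph,*
$$\|\mathbf R_T\|\le\frac{4e^2\gamma_2K^2(2c\gamma_1+c_1\lambda)^2}{\lambda^4}\cdot\frac{\bar m}m,$$
*provided that the right side is at most $cm-\|\mathbf b\|$. For logistic loss with $\lambda\le1$, $m\ge93K^2/\lambda^3$ and $\|\mathbf b\|\le\sqrt\lambda\,m/6$,*
$$\|\mathbf R_T\|\le\frac{19K^2}{\lambda^2}\cdot\frac{\bar m}m .$$

The factor $\bar m/m\le1$ is the reciprocal of the harmonic mean of the final degrees of the training nodes.

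### 4.4 Lower bounds

Consider SGC with logistic loss and $\mathbf b=\mathbf 0$, and fix one type of request. Let $\mathcal R(T)$ be the supremum of the final residual norm over all datasets with $m$ training nodes and all sequences of at most $T$ requests of that type. We require that at most $m/2$ labels are dropped, and that node and node feature requests concern nodes with $d_u\le d$. Put $\kappa=d$, $K$ or $Kd$ for node feature, edge or node requests, respectively.

**Theorem 4.5.** *Let $0<\lambda\le1$, $K\ge2$ and $d\ge3$. There is $m_0(\lambda,K,d)$ such that, for all $m\ge m_0$ and all $T\ge1$,*
$$\frac{\kappa\min\{T\kappa,m\}}{\lambda^2m}\ \lesssim\ \mathcal R(T)\ \lesssim\ \frac{\kappa\min\{T\kappa,Km\}}{\lambda^2m}.$$
*For node feature requests, the upper bound holds with $m$ in place of $Km$.*

In particular, the worst-case residuals of single requests are of exact order $d^2/(\lambda^2m)$, $K^2/(\lambda^2m)$ and $K^2d^2/(\lambda^2m)$. The construction moves training embeddings back and forth. The Newton error is quadratic in the step, so steps in opposite directions produce errors of the same sign.

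## 5 Practical Aspects of Certified Graph Unlearning

**From residuals to certificates.** In [2], residual bounds are turned into certificates through Theorem 3 of [1]. The residual depends on $\mathbf b$, however, and a bound on its norm alone is then insufficient. For example, minimizing $L_{\mathbf b}(\cdot,\mathcal D_T)$ exactly and rounding to a fine grid gives an arbitrarily small residual. That output is discrete, whereas the retrained model has a density. We therefore also bound the derivative of the residual with respect to $\mathbf b$, which saturates in the same way.

**Theorem 5.1.** *Consider logistic loss under Assumption 4.1, with $\lambda\le1$ and a sequence of requests fixed independently of $\mathbf b$. Let $\epsilon,\delta\in(0,1]$, $\tau=\log(6/\delta)$ and $V=V(\lambda^{-1/2})$. Suppose that $\mathbf b\sim\mathcal N(\mathbf 0,\alpha^2\mathbf I_p)$, where $\alpha>0$ and $p$ is the dimension of $\mathbf w$, and that*
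$$V\le\frac{\epsilon\Lambda^2}{8\tau},\qquad \frac{2\sqrt\tau}\epsilon\cdot\frac V{5\Lambda}\le\alpha\le\frac\Lambda{6\sqrt\lambda\,(\sqrt p+\sqrt{2\tau})}.$$
*Then $\mathbf w_T$ and $\arg\min L_{\mathbf b}(\cdot,\mathcal D_T)$ are $(\epsilon,\delta)$-close.*

**Unlimited edge unlearning.** For edge requests we can take $V\le93K^2m/\lambda$. Hence the noise level $\alpha=38K^2\sqrt\tau/(\epsilon\lambda^2)$ certifies every sequence of edge removals, without retraining, once
$$m\ge CK^2\,\frac{\tau+\sqrt{\lambda p\tau}}{\epsilon\lambda^3}$$
for an absolute constant $C$. Neither quantity depends on the number of edges or requests.

**Size of the improvement.** Take the default parameters $K=2$ and $\lambda=10^{-2}$ of [2], one edge request and $m\ge1400$. The bound of [2] is about $1.08\times10^8/m$. Theorem 4.3(b) gives $3920/m$.

## 6 Conclusion

The error of Newton-based graph unlearning saturates, because deletions can move the training embeddings only by a bounded total squared amount. For logistic loss and large training sets, we determined the worst-case residual up to absolute constants for single requests, and up to a factor of order $K$ for sequences of every length.

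## Appendix

### A.1 Limitations and future research directions

**Depth.** For edge and node sequences longer than $m/\kappa$, our bounds differ by a factor of up to $K$. We have not closed this gap.

**Scope.** The lower bounds concern the update of [2], and the nodes they remove are unlabeled. Mechanisms that take more steps or retain $\mathbf b$ can have smaller residuals. The residual upper bounds hold for adaptively chosen requests. The certificate covers one released model at a time and nonadaptive requests.

**Constants.** For small $\lambda$, the bounds that are uniform in $T$ need large training sets. We report no experiments.

### A.2 Proof of Theorem 4.2

Let $\mathbf a$ be the indicator vector of $T_r$. In the graph just before a request, put $\mathbf h_k=\mathbf P^k\tilde{\mathbf D}^{-1}\mathbf a$. Since $\tilde{\mathbf D}\mathbf P^k$ is symmetric,
$$\mathbf a^T\mathbf P^k\mathbf e_i=d_i\,h_k(i).\tag{1}$$
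The number $h_k(i)$ is a weighted average of $a_j/d_j$ over the component of $i$. Thus $0\le h_k(i)\le1$, and $h_k(i)\le1/2$ unless $i$ is isolated.

**One edge or node request.** Let $\nu_i$ count the deleted edges at $i$, so that $\sum_i\nu_i=q_t$. Let $\mathbf P'$ be the new propagation matrix. Row $i$ of $\mathbf P-\mathbf P'$ has $\ell_1$ norm $2\nu_i/d_i$. As in [2], write
$$\mathbf P^k-\mathbf P'^k=\sum_{j<k}\mathbf P^j(\mathbf P-\mathbf P')\mathbf P'^{\,k-1-j}.$$
The rows of $\mathbf P'^{\,l}\mathbf X$ have norm at most $1$. Hence (1) and $\sum_k|\theta_k|\le1$ give
$$s_t\le2\sum_i\nu_i\sum_{j<K}h_j(i)\le Kq_t .\tag{2}$$

**One node feature request.** Only row $u$ of $\mathbf X$ changes, so
$$s_t\le\sum_k|\theta_k|\,\mathbf a^T\mathbf P^k\mathbf e_u=d_u\sum_k|\theta_k|\,h_k(u)\le d_u .\tag{3}$$
This completes (a). If the graph never changes, summing the first inequality in (3) over $u$ proves (c). For a node feature request, define $\boldsymbol\nu=d_u\mathbf e_u$, so that again $\sum_i\nu_i=q_t$.

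**The potential.** Let $J=K$ if there are no node feature requests, and $J=K+1$ otherwise. Put $\bar{\mathbf h}=\sum_{j<J}\mathbf h_j$. By (2), (3) and Cauchy–Schwarz, every request satisfies
$$s_t^2\le4q_t\sum_i\nu_i\,\bar h(i)^2 .\tag{4}$$

Let $\boldsymbol\Gamma_t$ be the diagonal indicator matrix of the nodes that receive a node feature request after time $t$. Define
$$\mathbf M_t=\tilde{\mathbf D}_t-\tilde{\mathbf A}_t+\frac1{K_*}\tilde{\mathbf D}_t(\mathbf I+\boldsymbol\Gamma_t),\qquad \Phi_t=\mathbf a^T\mathbf M_t^{-1}\mathbf a .$$
The matrix $\tilde{\mathbf D}_t-\tilde{\mathbf A}_t$ is a Laplacian, so $\mathbf M_t\succeq\tilde{\mathbf D}_t/K_*$. Therefore
$$\Phi_0\ge0,\qquad\Phi_T\le K_*\bar m.\tag{5}$$

For an edge or node request, $\mathbf M_{t-1}-\mathbf M_t$ is the Laplacian of the deleted edges plus $\operatorname{diag}(\boldsymbol\nu)(\mathbf I+\boldsymbol\Gamma_t)/K_*$. For a node feature request, it equals $d_u\mathbf e_u\mathbf e_u^T/K_*$. In both cases,
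$$\mathbf M_{t-1}-\mathbf M_t\succeq\operatorname{diag}(\boldsymbol\nu)/K_* .\tag{6}$$

Put $\mathbf g=\mathbf M_{t-1}^{-1}\mathbf a$ and $\mathbf C=(\mathbf I+(\mathbf I+\boldsymbol\Gamma_{t-1})/K_*)^{-1}$. By the choice of $K_*$, the diagonal entries of $\mathbf C$ lie in $[(1+1/J)^{-1},1)$. In the graph before the request, $\mathbf M_{t-1}=\tilde{\mathbf D}\mathbf C^{-1}(\mathbf I-\mathbf C\mathbf P)$. So, entrywise,
$$\mathbf g=\sum_{j\ge0}(\mathbf C\mathbf P)^j\mathbf C\tilde{\mathbf D}^{-1}\mathbf a\ \ge\ \sum_{j<J}(1+1/J)^{-(j+1)}\mathbf h_j\ \ge\ \bar{\mathbf h}/e .\tag{7}$$

Finally, $\Phi_t=\max_{\mathbf x}(2\mathbf a^T\mathbf x-\mathbf x^T\mathbf M_t\mathbf x)$. Choosing $\mathbf x=\mathbf g$ and using (6), (7) and (4) gives, for $q_t>0$,
$$\Phi_t-\Phi_{t-1}\ge\mathbf g^T(\mathbf M_{t-1}-\mathbf M_t)\mathbf g\ge\frac1{e^2K_*}\sum_i\nu_i\bar h(i)^2\ge\frac{s_t^2}{4e^2K_*q_t}.$$
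Requests with $q_t=0$ leave $\Phi$ unchanged. Summing over $t$ and applying (5) proves (b). ∎

### A.3 Proof of Theorem 4.3

Let $m_t$ be the number of labels in $\mathcal D_t$, and let $\chi_t=m_{t-1}-m_t\in\{0,1\}$. Put
$$B_t=(c_1+\gamma_1W)s_t+(c+\lambda W)\chi_t .$$
Minkowski's inequality gives $\sum_tB_t^2\le V(W)$. If $\|\mathbf w\|\le W$, the map $\mathbf z\mapsto\ell'(\mathbf z^T\mathbf w,y)\mathbf z$ is $(c_1+\gamma_1W)$-Lipschitz on the unit ball. A dropped label contributes at most $c+\lambda W$ to $\Delta_t$. Thus
$$\|\mathbf w_{t-1}\|\le W\quad\Longrightarrow\quad\|\Delta_t\|\le B_t .\tag{8}$$

Write $\mathbf u_t=\mathbf H_t^{-1}\Delta_t$, so that $\|\mathbf u_t\|\le\|\Delta_t\|/(\lambda m_t)$. For the labeled nodes of $\mathcal D_t$, put $x_i=\mathbf z_i^T\mathbf w_{t-1}$ and $\xi_i=\mathbf z_i^T\mathbf u_t$. The increment $\mathbf r_t=\mathbf R_t-\mathbf R_{t-1}$ equals $\nabla L(\mathbf w_t,\mathcal D_t)-\nabla L(\mathbf w_{t-1},\mathcal D_t)-\mathbf H_t\mathbf u_t$. The regularizer cancels. Suppressing labels,
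$$\mathbf r_t=\sum_i\big[\ell'(x_i+\xi_i)-\ell'(x_i)-\ell''(x_i)\xi_i\big]\mathbf z_i .\tag{9}$$
We also have $\mathbf R_0=\mathbf 0$ and
$$\nabla L(\mathbf w_{t-1},\mathcal D_{t-1})=\mathbf R_{t-1}-\mathbf b .\tag{10}$$

**Part (a).** We show by induction that $\|\mathbf r_t\|\le\gamma_2B_t^2/(2\lambda\Lambda)$. The earlier cases give $\|\mathbf R_{t-1}\|\le\mathcal E$. By (10),
$$\|\mathbf w_{t-1}\|\le c/\lambda+\|\mathbf R_{t-1}-\mathbf b\|/\Lambda\le W.$$
For $t=1$ this needs only the weaker condition. Now (8) and (9) give
$$\|\mathbf r_t\|\le\frac{\gamma_2}2m_t\|\mathbf u_t\|^2\le\frac{\gamma_2B_t^2}{2\lambda\Lambda}.$$
Summing over $t$ proves (a).

**Part (b).** Take $W=\lambda^{-1/2}$. We show by induction that $\|\mathbf r_t\|\le B_t^2/(5\Lambda)$. The earlier cases give $\|\mathbf R_{t-1}\|\le V/(5\Lambda)\le\Lambda/5$.

For logistic loss, $-x\ell'(x,y)=yx/(1+e^{yx})\le1/e$. The inner product of (10) with $\mathbf w=\mathbf w_{t-1}$ therefore gives
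$$\lambda m_{t-1}\|\mathbf w\|^2\le m_{t-1}/e+\|\mathbf R_{t-1}-\mathbf b\|\,\|\mathbf w\| .$$
Hence
$$\|\mathbf w\|\le(e\lambda)^{-1/2}+\frac{\|\mathbf R_{t-1}-\mathbf b\|}\Lambda\le\Big(e^{-1/2}+\frac15+\frac16\Big)W<W .$$
By (8), $|\xi_i|\le B_t/\Lambda\le1$.

Since $|\sigma''|\le\sigma'$, we have $\sigma'(x+\xi)\le e^{|\xi|}\sigma'(x)$, as in [7]. Integrating twice shows that, for $|\xi|\le1$,
$$|\sigma(x+\xi)-\sigma(x)-\sigma'(x)\xi|\le(e^{|\xi|}-1-|\xi|)\sigma'(x)\le(e-2)\sigma'(x)\xi^2 .\tag{11}$$
Moreover, $\mathbf H_t\mathbf u_t=\Delta_t$ implies
$$Q:=\sum_i\sigma'(x_i)\xi_i^2=\mathbf u_t^T\Delta_t-\lambda m_t\|\mathbf u_t\|^2\le\frac{B_t^2}{4\Lambda}.\tag{12}$$
By (9), $\|\mathbf r_t\|\le(e-2)Q\le B_t^2/(5\Lambda)$. Summing proves the first inequality of (b). The second follows from $1+W/4\le5W/4$ and $1+\lambda W\le2$. ∎

### A.4 Proof of Theorem 4.5

**Upper bound.** By Theorem 4.2 we can take $S\lesssim\kappa\min\{T\kappa,Km\}$, with $m$ in place of $Km$ for node feature requests. Also $N\le\min\{T,m/2\}$. Thus $V\le\Lambda^2$ once $m\ge C\kappa K/\lambda^3$, and Theorem 4.3(b) applies.

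**The gadget.** Fix a multiple $n_0$ of $12K$ with $n_0\ge2K/\sqrt\lambda$. A gadget consists of $j$ stars with $n_0$ leaves each, and $\rho$ identical branches. Each branch has a *gate* adjacent to all $j$ star centers. The details depend on the type of request.

- *Node feature.* Take $j=d-1$ and $\rho=n_0$. A branch is just its gate. A request erases the feature of a gate.
- *Edge.* Take $j=1$ and $\rho=n_0/(2K)$. Each gate has $K$ pendant neighbors. A request deletes the edge between a gate and the center.
- *Node.* Take $j=\lfloor(d-1)/2\rfloor\ge d/4$ and $\rho=n_0/(2K)$. Each gate has $d-1-j$ further neighbors, each with $K$ pendant neighbors. A request deletes a gate.

In all cases $\rho$ is even. In the first and third cases, gates have degree $d$, counting the self-loop. Branch $r$ has sign $(-1)^r$, and the requests treat branches $1,\dots,\rho$ in order. The signs of the untreated branches sum to $0$ after an even number of requests, and to $1$ after an odd number.

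After an odd number of requests, start a random walk at a leaf. Let $\pi$ be the probability that it is in a given untreated branch at time $K$. By symmetry, $\pi$ depends on neither the leaf nor the branch. We claim that
$$\pi\le K/n_0,\qquad jn_0\pi\gtrsim\kappa .\tag{13}$$
Centers have degree between $n_0$ and $3n_0$, so a union bound over the steps gives the first inequality.

At each time $k\le K$, the walk is in a star with probability at least $1/2$. For node feature requests, this holds because each step lands on a gate with probability at most $1/2$. In the other cases, it holds because $K\rho/n_0=1/2$. A step from any star node lands on a leaf with probability at least $1/3$, and a step from a leaf lands on the center with probability $1/2$. So, for each $1\le k\le K-1$, the walk is at a center at time $k$ and at the given gate at time $k+1$ with probability at least $1/(36n_0)$. Taking $k=K-1$ proves (13) for node feature requests.

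In the other cases, the walk then stays in the branch until time $K$ with probability at least $\frac13(1-\frac1{K+2})^K\ge\frac1{3e}$. The factor $\frac13$ covers the step from the gate to a further neighbor in the node case. These events are disjoint for different $k$, so $\pi\ge(K-1)/(108e\,n_0)$. This proves (13).

**The dataset.** Take $G=\lceil1/\lambda\rceil$ groups, each of $\lfloor m/(2Gjn_0)\rfloor$ disjoint gadgets. Let $m_1$ be the number of star leaves in a group. For large $m$,
$$m/3\le Gm_1\le m/2,\qquad\lambda m/6\le m_1\le\lambda m/2 .$$
Let $\mathbf f_0,\dots,\mathbf f_G,\mathbf f_*$ be an orthonormal basis of the feature space, and put $\mathbf v_g=(\mathbf f_0+\mathbf f_g)/4$ for $1\le g\le G$.

In each star, label two thirds of the leaves $+1$ and the others $-1$. Add $m-Gm_1$ isolated nodes with feature $\sqrt\lambda\,\mathbf f_*$ and label $+1$. No other node is labeled. The features in group $g$ are as follows.

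- For edge and node requests, star nodes have feature $\mathbf v_g$, and nodes of branch $r$ have feature $\mathbf v_g+(-1)^r\mathbf f_*/2$.
- For node feature requests, gate $r$ has feature $(-1)^r\mathbf f_*/2$, and star nodes have feature $\mathbf v_g/\zeta$. Here $\zeta\ge1/2$ is the probability that the walk is in a star at time $K$.

All features have norm at most $1$. The leaves of a gadget have embedding $\mathbf v_g$ after an even number of its requests, and $\mathbf v_g+\pi\mathbf f_*/2$ after an odd number. We process the gadgets one at a time. Thus $L(\cdot,\mathcal D_t)$ differs from $L(\cdot,\mathcal D_0)$ in at most $jn_0$ terms. Since $\rho\ge jn_0/(2\kappa)$, at least $m/(6\kappa)$ requests are available.

**The initial model.** Put $\beta=\sqrt\lambda\,\mathbf f_*^T\mathbf w_0$ and $x=\mathbf v_g^T\mathbf w_0$. By symmetry and uniqueness of the minimizer, $x$ does not depend on $g$. Stationarity gives
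$$\beta=\Big(1-\frac{Gm_1}m\Big)\sigma(-\beta),\qquad x=\frac{(G+1)m_1}{16\lambda m}\Big(\frac23-\sigma(x)\Big).$$
The first equation implies $1/6\le\beta\le1/2$. The second implies $0<x<\log2$. Its coefficient is at least $1/48$, and $\sigma(x)\le1/2+x/4$, so $x\ge1/300$.

**The error of each step.** In this paragraph, $O(\cdot)$ may depend on $\lambda,K,d$, but not on $m$ or $t$. The upper bound gives $\mathbf R_t=O(1)$, and also $\nabla L(\mathbf w_0,\mathcal D_t)=O(1)$. By strong convexity, $\mathbf w_t=\mathbf w_0+O(1/m)$. Consequently $\mathbf H_t=\mathbf H_0+O(1)$, where $\mathbf H_0=\nabla^2L(\mathbf w_0,\mathcal D_0)$.

By (13), $\pi\beta/(2\sqrt\lambda)\le1/8$. So, for large $m$, all leaf scores along all Newton steps lie in $[1/400,1]$. On this interval, $\sigma'\gtrsim1$ and $-\sigma''\gtrsim1$.

A request in group $g$ switches $jn_0$ leaves between their two embeddings. Hence $\Delta_t=\pm(A\mathbf v_g+A'\mathbf f_*)+O(1/m)$, where $A,A'=O(1)$ and, by (13),
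$$A=jn_0\Big[\sigma\Big(x+\frac{\pi\beta}{2\sqrt\lambda}\Big)-\sigma(x)\Big]\gtrsim\frac\kappa{\sqrt\lambda}.$$
The vector $\mathbf f_*$ is an eigenvector of $\mathbf H_0$ orthogonal to $\mathbf v_g$, so
$$\mathbf v_g^T\mathbf u_t=\pm A\,\mathbf v_g^T\mathbf H_0^{-1}\mathbf v_g+O(m^{-2}).$$
By Cauchy–Schwarz,
$$\mathbf v_g^T\mathbf H_0^{-1}\mathbf v_g\ge\frac{(\mathbf v_g^T\mathbf f_g)^2}{\mathbf f_g^T\mathbf H_0\mathbf f_g}\ge\frac{1/16}{\lambda m+m_1/64}\ge\frac1{32\lambda m}.$$
Therefore $|\mathbf v_g^T\mathbf u_t|\gtrsim\kappa/(\lambda^{3/2}m)$ for large $m$.

Every leaf has $\mathbf f_0^T\mathbf z_i=1/4$, and every isolated training node has $\mathbf f_0^T\mathbf z_i=0$. Applying Taylor's theorem to each term of (9) gives
$$-\mathbf f_0^T\mathbf r_t\gtrsim\sum_{\text{leaves }i}\xi_i^2\ge(m_1-jn_0)(\mathbf v_g^T\mathbf u_t)^2\gtrsim\frac{\kappa^2}{\lambda^2m}.$$
Summing over the first $\min\{T,\lceil m/(6\kappa)\rceil\}$ requests proves the lower bound. ∎

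### A.5 Proof of Theorem 5.1

We need the following lemma, in which $D$ denotes the Jacobian.

**Lemma A.1.** *Let $0<\epsilon\le1$, $\tau\ge3/2$ and $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_p)$. Let $f:\mathbb R^p\to\mathbb R^p$ be Lipschitz, with $\|f\|\le\epsilon/(2\sqrt\tau)$ and $\|Df\|_F\le\epsilon/(4\tau)$ almost everywhere. Then $\mathbf g+f(\mathbf g)$ and $\mathbf g$ are $(\epsilon,e^{1-\tau})$-close.*

Put $\mathbf b_t=\mathbf b-\mathbf R_t$. By (10), $\mathbf w_t$ is the exact minimizer of $L_{\mathbf b_t}(\cdot,\mathcal D_t)$. The updated and retrained models are thus the same function of $\mathbf b_T$ and of $\mathbf b$, respectively. It suffices to show that $\mathbf b_T$ and $\mathbf b$ are $(\epsilon,\delta)$-close.

Let $\mathcal B$ be the ball of radius $\Lambda/(6\sqrt\lambda)$ about the origin. For $\mathbf b\in\mathcal B$, all estimates in the proof of Theorem 4.3(b) hold.

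**The derivative of one step.** Regard $\mathbf H_t$, $\Delta_t$, $\mathbf u_t$ and $\mathbf r_t$ as functions of $\mathbf w_{t-1}$. Differentiating (9) and $\mathbf H_t\mathbf u_t=\Delta_t$ gives
$$D\mathbf r_t=\mathbf E_0+\mathbf E_1\mathbf H_t^{-1}(D\Delta_t-\mathbf E_2),$$
where
$$\begin{aligned}
\mathbf E_0&=\sum_i[\sigma'(x_i+\xi_i)-\sigma'(x_i)-\sigma''(x_i)\xi_i]\,\mathbf z_i\mathbf z_i^T,\\
\mathbf E_1&=\sum_i[\sigma'(x_i+\xi_i)-\sigma'(x_i)]\,\mathbf z_i\mathbf z_i^T,\qquad
\mathbf E_2=\sum_i\sigma''(x_i)\xi_i\,\mathbf z_i\mathbf z_i^T .
\end{aligned}$$
Since $|\sigma'''|=\sigma'|1-6\sigma'|\le\sigma'$, the argument for (11) gives $\|\mathbf E_0\|_F\le(e-2)Q$.

Let $\mathbf U$ have rows $\sqrt{\sigma'(x_i)}\,\mathbf z_i^T$. Then $\|\mathbf U\mathbf H_t^{-1/2}\|\le1$, so for any vector $\boldsymbol\eta$,
$$\|\mathbf U^T\operatorname{diag}(\boldsymbol\eta)\mathbf U\mathbf H_t^{-1/2}\|_F^2\le\sum_i\sigma'(x_i)\eta_i^2 .$$
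We apply this with $|\eta_i|\le(e-1)|\xi_i|$ for $\mathbf E_1$, and with $|\eta_i|\le|\xi_i|$ for the symmetric matrix $\mathbf E_2$. This yields
$$\|\mathbf E_1\mathbf H_t^{-1/2}\|_F\le(e-1)\sqrt Q,\qquad\|\mathbf H_t^{-1/2}\mathbf E_2\|_F\le\sqrt Q .$$

The matrix $D\Delta_t$ is the difference of the Hessians for $\mathcal D_{t-1}$ and $\mathcal D_t$. As in (8),
$$\|D\Delta_t\|\le\Big(\frac12+\frac W4\Big)s_t+\Big(\frac14+\lambda\Big)\chi_t\le B_t .$$
Combining these bounds with (12),
$$\|D\mathbf r_t\|_F\le(e-2)Q+(e-1)\sqrt Q\Big(\frac{B_t}{\sqrt\Lambda}+\sqrt Q\Big)\le\frac{3B_t^2}{2\Lambda}.$$

**Composition.** The minimizer $\mathbf w_{t-1}$ is a smooth function of $\mathbf b_{t-1}$, whose Jacobian has operator norm at most $1/\Lambda$. Since $\mathbf b_t=\mathbf b_{t-1}-\mathbf r_t$, the map $\mathbf b_{t-1}\mapsto\mathbf b_t$ has Jacobian $\mathbf I-\mathbf J_t$ with $\|\mathbf J_t\|_F\le3B_t^2/(2\Lambda^2)$. Expanding the product of these Jacobians and using $V/\Lambda^2\le1/8$, we obtain on $\mathcal B$
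$$\|D_{\mathbf b}\mathbf R_T\|_F\le\exp\Big(\frac{3V}{2\Lambda^2}\Big)-1\le\frac{2V}{\Lambda^2}\le\frac\epsilon{4\tau}.$$

Let $\Pi$ be the projection onto $\mathcal B$, write $\mathbf b=\alpha\mathbf g$, and put $f(\mathbf g)=-\mathbf R_T(\Pi(\alpha\mathbf g))/\alpha$. The projection is $1$-Lipschitz, and $\|f\|\le V/(5\Lambda\alpha)\le\epsilon/(2\sqrt\tau)$. So Lemma A.1 applies.

We have $\mathbf b_T=\alpha(\mathbf g+f(\mathbf g))$ unless $\mathbf b\notin\mathcal B$. That event implies $\|\mathbf g\|>\sqrt p+\sqrt{2\tau}$, which has probability at most $e^{-\tau}$ by Gaussian concentration. The total additive error in either direction is therefore at most $e^{1-\tau}+e^{\epsilon-\tau}\le6e^{-\tau}=\delta$. ∎

### A.6 Proof of Lemma A.1

Put $k=2\tau/\epsilon\ge3$. For $|s|\le k$, the map $sf$ is $\frac12$-Lipschitz, so $\mathbf g\mapsto\mathbf g+sf(\mathbf g)$ is a bi-Lipschitz bijection of $\mathbb R^p$. Define
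$$\mathcal L_s=s\,\mathbf g^Tf+\frac{s^2}2\|f\|^2-\log\det(\mathbf I+sDf).$$
The change of variables formula gives $\mathbb E\,e^{-\mathcal L_s}=1$.

If $\|\mathbf E\|_F\le1/2$, then the power series of the logarithm and the bounds $|\operatorname{tr}\mathbf E^l|\le\|\mathbf E\|_F^l$ for $l\ge2$ give
$$|\log\det(\mathbf I+\mathbf E)-\operatorname{tr}\mathbf E|\le\|\mathbf E\|_F^2.$$
Hence
$$|\mathcal L_s-s(\mathbf g^Tf-\operatorname{tr}Df)|\le s^2v,\qquad v=\frac{\epsilon^2}{8\tau}+\frac{\epsilon^2}{16\tau^2}.$$
It follows that
$$|\mathcal L_{\pm k}\mp k\mathcal L_1|\le(k^2+k)v\le\frac43\Big(\frac\tau2+\frac14\Big)\le\tau,$$
and so $\mathbb E\,e^{\pm k\mathcal L_1}\le e^\tau$.

Let $\mu$ be the law of $\mathbf g+f(\mathbf g)$ and $\mu_0$ the law of $\mathbf g$. At the point $\mathbf g+f(\mathbf g)$, the density $d\mu/d\mu_0$ equals $e^{\mathcal L_1}$. By Markov's inequality,
$$\mu\Big(\frac{d\mu}{d\mu_0}>e^\epsilon\Big)\le e^{\tau-k\epsilon}=e^{-\tau}.$$
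Similarly,
$$\mu_0\Big(\frac{d\mu}{d\mu_0}<e^{-\epsilon}\Big)=\mathbb E\big[e^{-\mathcal L_1}\mathbb 1\{\mathcal L_1<-\epsilon\}\big]\le e^{\tau-(k-1)\epsilon}\le e^{1-\tau}.$$
These two estimates give the two inequalities required for $(\epsilon,e^{1-\tau})$-closeness. ∎
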